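\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Bulk queues with state-dependent rates]{Multi-orthogonal polynomials and bulk queues with state-dependent rates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study irreducible Markovian queues whose customers arrive in batches of size at most $k$ and are served in batches of size at most $m$. The rates depend on the queue length $n$ and converge to an aperiodic limit, and those of the largest batches are bounded away from zero. If the convergence is exponential, we write the transition function as an integral of multi-orthogonal polynomials against distributions supported on finitely many points and on a system of arcs determined by the limit rates. If only the sizes $k$ and $m$ survive in the limit, the arcs form a star, and convergence at the speed $\exp(-cn^{\beta})$ with $\beta=(k+m)/(k+m+2)$ suffices. For $k=1$ and even $m$ this exponent cannot be lowered. We also obtain large time expansions, and we correct the formula and the steady state previously given for the queue $M/M(m,m)/1$.
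\end{abstract}

\maketitle

\section{Introduction}\label{introduction}

Queues with service in groups go back to N. Bailey \cite{B}. In the model $M/M(m,m)/1$ (see \cite[Chapter 4]{Med}), in the form studied by U. Fidalgo \cite{F}, the queue length goes from $n$ to $n+1$ at rate $\lambda$ and, when $n\ge m$, from $n$ to $n-m$ at rate $\mu$. Here the customers may also arrive in groups, the groups may have random sizes, and every rate may depend on the queue length. This covers servers that accept incomplete batches, additional servers that open as the line grows, and customers who are discouraged by a long line.

Fix $k,m\in\mathbb N$ and put $M=k+m$. We consider an irreducible Markov process on $\mathbb Z_+=\{0,1,2,\ldots\}$ with a conservative generator ${\bf A}=[a_{n,r}]$ such that
\begin{equation}\label{band}
a_{n,r}=0 \ \text{ unless } -m\le r-n\le k, \qquad a_{n,n+k}>0,\quad a_{n+m,n}>0, \quad n\in\mathbb Z_+ .
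\end{equation}
Throughout the paper we assume that the limits $b_j=\lim_{n\to\infty}a_{n,n+j}$ exist and satisfy
\begin{equation}\label{limits}
b_k>0,\qquad b_{-m}>0,\qquad \gcd\{j: b_j>0\}=1 .
\end{equation}
The rates are bounded, so ${\bf P}(t)=[P_{n,r}(t)]=e^{t{\bf A}}$ is the only transition probability function that solves ${\bf P}'={\bf A}{\bf P}$, ${\bf P}(0)=\mathbb I$ (see \cite[Chapter 2]{And}). For $0<\beta\le1$ we measure the speed of convergence by the condition that, for some $C,c>0$,
\begin{equation}\label{speed}
|a_{n,n+j}-b_j|\le C\exp(-c\,n^{\beta}),\qquad n\ge m,\quad -m\le j\le k .
\end{equation}

When $k=m=1$, S. Karlin and J. McGregor \cite{KMc} wrote $P_{n,r}(t)$ as an integral of orthogonal polynomials. In \cite{F} (see also \cite{F2}) Fidalgo gave a formula of this kind for $M/M(m,m)/1$ with constant rates, using multi-orthogonal polynomials and distributions carried by a star and finitely many points. That work builds on the theory of Hessenberg matrices with two positive diagonals \cite{AKS,AKV}, whose rotational symmetry is lost when the main diagonal is not constant. More recently A. Branquinho, A. Foulqui\'e-Moreno and M. Ma\~nas \cite{BFM1,BFM2}, and Ma\~nas \cite{M1,M2}, obtained Karlin--McGregor formulas with positive measures on the real line for banded chains that have a positive bidiagonal factorization. They do not need the rates to converge. However, such a factorization makes every entry inside the band positive, so it excludes batches of fixed sizes when $M\ge3$. We assume neither symmetry nor a factorization.

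Let ${\bf Q}_n=(Q_{n,0},\ldots,Q_{n,k-1})$ and ${\bf q}_r=(q_{0,r},\ldots,q_{m-1,r})$ be the vector polynomials determined by
\begin{equation}\label{recurrence}
\begin{aligned}
x\,{\bf Q}_n(x)&=\sum_{r}a_{n,r}{\bf Q}_r(x), &\qquad Q_{n,i}&=\delta_{n,i}\quad (n<k),\\
x\,{\bf q}_r(x)&=\sum_{n}a_{n,r}{\bf q}_n(x), &\qquad q_{j,r}&=\delta_{j,r}\quad (r<m).
\end{aligned}
\end{equation}
For $M/M(m,m)/1$ these are the two families of \cite{F}. They are always bi-orthogonal on a large circle (Lemma \ref{algebra}), which says nothing about the process. The question is whether the circle can be replaced by a thin set, analogous to the spectrum in the case $k=m=1$. To describe this set, order the solutions of the algebraic equation
\begin{equation}\label{equation}
b(\omega):=\sum_{j=-m}^{k}b_j\,\omega^j=z
\end{equation}
so that $|\omega_1(z)|\ge\cdots\ge|\omega_M(z)|$, and put $\Sigma_0=\{z:|\omega_k(z)|=|\omega_{k+1}(z)|\}$. P. Schmidt and F. Spitzer \cite{SS} (see also \cite[Chapter 11]{BG}) proved that $\Sigma_0$ is compact and consists of finitely many analytic arcs with their endpoints. We denote by $\Omega$ the unbounded component of $\mathbb C\setminus\Sigma_0$, and by $\Sigma=\partial\Omega$ its boundary.

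We say that the queue has \emph{fixed batches in the limit} if $b(\omega)=\lambda\omega^k+\mu\omega^{-m}-\lambda-\mu$. Then $k$ and $m$ are coprime, and by \cite[Section 7]{SS} we have the starlike set
\begin{equation}\label{star}
\Sigma=\Sigma_0=\bigcup_{l=0}^{M-1}\left[-\lambda-\mu,\ -\lambda-\mu+R_0\,e^{2\pi i l/M}\right],\quad
R_0=M\Big(\frac{\lambda}{m}\Big)^{\frac mM}\Big(\frac{\mu}{k}\Big)^{\frac kM}.
\end{equation}
Our hypothesis is the following.
\begin{enumerate}
\item[(H)] Either (\ref{speed}) holds with $\beta=1$, or the queue has fixed batches in the limit and (\ref{speed}) holds with $\beta=M/(M+2)$.
\end{enumerate}

Distributions are understood in the plane, and $\delta_y^{(l)}$ is the $l$th complex derivative of the unit mass at $y$. Given a finite set $E$ and $L\in\mathbb N$, the finite part $\mathrm{f.p.}\,\rho(x)\,dx$ of a density on $\Sigma$ acts as follows: in a small fixed disk around each $y\in E$ we subtract from the test function its Taylor polynomial of degree $L-1$, and then we integrate against $\rho(x)\,dx$.

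\begin{theorem}\label{multi}
Assume (\ref{band}), (\ref{limits}) and {\rm(H)}. There are a finite set $E\subset\overline\Omega$, an integer $L$ and distributions
\begin{equation}\label{sigma}
\sigma_{i,j}=\mathrm{f.p.}\,\rho_{i,j}(x)\,dx+\sum_{y\in E}\sum_{l<L}c_{i,j,y,l}\,\delta_y^{(l)},\qquad 0\le i<k,\quad 0\le j<m,
\end{equation}
supported on $\Sigma\cup E$, such that
\begin{equation}\label{orthogonality}
\sum_{i,j}\int Q_{n,i}(x)\,q_{j,r}(x)\,d\sigma_{i,j}(x)=\delta_{n,r},\qquad (n,r)\in\mathbb Z_+^2 .
\end{equation}
The densities $\rho_{i,j}$ are given by (\ref{ratio}) and (\ref{density}). They are bounded outside any neighborhood of $E$, and the matrix $[\rho_{i,j}]$ does not vanish identically on any arc of $\Sigma$.
\end{theorem}

Let $\omega_*$ be the point where $b$ attains its minimum on $(0,\infty)$, and put $\gamma=-b(\omega_*)$. Since $b(1)=0$, we have $\gamma\ge0$, with equality exactly when the limit drift $b'(1)$ vanishes. In the case (\ref{star}), $\gamma=\lambda+\mu-R_0$. The next two theorems are our main results.

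\begin{theorem}\label{main}
Under the assumptions of Theorem \ref{multi},
\begin{equation}\label{KM}
P_{n,r}(t)=\sum_{i,j}\int e^{xt}\,Q_{n,i}(x)\,q_{j,r}(x)\,d\sigma_{i,j}(x),\qquad (n,r)\in\mathbb Z_+^2,\quad t\ge0 .
\end{equation}
For each $(n,r)$ there are polynomials $p_y$ and numbers $c_l$ such that, for every $N$, as $t\to\infty$,
\begin{equation}\label{expansion}
P_{n,r}(t)=\sum_{\substack{y\in E\setminus\{-\gamma\}\\ \Re y\ge-\gamma}}p_y(t)\,e^{yt}
+e^{-\gamma t}\Big(\sum_{l=-l_0}^{N-1}c_l\,t^{-1-l/2}+\mathcal O(t^{-1-N/2})\Big).
\end{equation}
Here $c_0=0$, and the integer $l_0\ge 0$ is zero unless $-\gamma\in E$. Moreover:
\begin{enumerate}
\item if $b'(1)<0$, then $P_{n,r}(t)$ tends exponentially to a steady state $\pi_r>0$;
\item if $b'(1)=0$, then $\sqrt t\,P_{n,r}(t)$ has a finite positive limit;
\item if $b'(1)>0$, then every state is transient and $P_{n,r}(t)\to0$ exponentially.
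\end{enumerate}
\end{theorem}

For single arrivals and even $m$, the exponent $M/(M+2)$ in (H) is the exact threshold, even when only the arrival rates vary.

\begin{theorem}\label{sharp}
Let $m$ be even, $\lambda,\mu>0$ and $0<\beta<(m+1)/(m+3)$. There are rates $\lambda_n>0$ with the following property. The queue that goes from $n$ to $n+1$ at rate $\lambda_n$, and from $n\ge m$ to $n-m$ at rate $\mu$, satisfies (\ref{speed}) with $\lambda_n\to\lambda$, but (\ref{KM}) does not hold for any distributions supported on the union of the star (\ref{star}) and a finite set.
\end{theorem}

We do not decide whether the exponent is optimal for odd $m\ge3$ or for $k\ge2$. For $k=m=1$ the formula of \cite{KMc} needs no such condition.

For the model of \cite{F} everything can be computed. Given $\zeta=e^{i\alpha}$ with $\zeta^m=1$ and $|\alpha|\le\pi$, put
\[
x_\zeta=\lambda(\zeta-1),\qquad \theta_\zeta=\frac{\sin\frac{m\alpha}{m+1}}{\sin\frac{\alpha}{m+1}}\quad(\zeta\ne1),\qquad \theta_1=m .
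\]
The subscripts $+$ and $-$ indicate boundary values from the left and from the right of an oriented arc. We set $\pi_r=0$ when there is no steady state.

\begin{theorem}\label{explicit}
Consider $M/M(m,m)/1$ with constant rates and $m\ge2$, and write $\omega=\omega_1$. If no point $x_\zeta$ lies on $\Sigma$, then (\ref{orthogonality}) and (\ref{KM}) hold with the complex measures
\begin{equation}\label{measures}
\sigma_{0,j}=\frac{\omega_+^{-j-1}(x)-\omega_-^{-j-1}(x)}{2\pi i\,\lambda\,\big((1+x/\lambda)^m-1\big)}\,dx
+\sum_{\zeta:\ \lambda/\mu<\theta_\zeta}\frac{\zeta}{m}\Big(\zeta^{-j-1}-\omega^{-j-1}(x_\zeta)\Big)\delta_{x_\zeta},
\end{equation}
and for $j=0$ each mass in this sum is nonzero. For all $\lambda,\mu>0$,
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac{\log|P_{0,0}(t)-\pi_0|}{t}=
\begin{cases}
-\min\left\{\gamma,\ \lambda\left(1-\cos\frac{2\pi}{m}\right)\right\}, & \lambda<m\mu,\\
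-\gamma, & \lambda\ge m\mu .
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
These statements correct three points in \cite{F}. The arms of the star have the length $R_0$ in (\ref{star}). The discrete part of the distributions lies at the points $x_\zeta$, instead of $-\lambda$ and $-\lambda-\mu$. Finally, transience with exponential decay to zero, asserted there for every $m>1$, holds exactly when $\lambda>m\mu$, in agreement with the classical stability condition.
\end{remark}

Controlling the zeros of a perturbation determinant by quasi-analyticity is an idea of B. S. Pavlov \cite{Pav}. It was carried over to complex Jacobi matrices by I. Egorova and L. Golinskii \cite{EG}, and to complex banded matrices by Golinskii and M. Kudryavtsev \cite{GK}. In those works the limit operator is selfadjoint and the sharp exponent is $1/2$. Here the limit is in general not selfadjoint, and the larger exponent comes from the angle $2\pi/M$ at the center of the star. An example for Theorem \ref{sharp} must also have positive rates, and we construct it by solving a nonlinear equation in a Banach algebra of divergent power series. The classification of the states by the drift is classical \cite{FMM}. The orders $t^{-3/2}$ and $t^{-1/2}$ are known for walks that are homogeneous outside a finite set, see \cite{La,BF}.

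Section \ref{auxiliary} contains the auxiliary results. The four theorems are proved, in the order stated, in the four subsections of Section \ref{proofs}. The letters $C,c'$ denote positive constants that may change from line to line.

\section{Auxiliary results}\label{auxiliary}

\subsection{Resolvent functions and polynomials}

The matrix ${\bf A}$ is a bounded operator on $\ell^2$, whose standard basis we denote by $\{{\bf e}_n\}$. For large $|z|$ put ${\bf G}(z)=(z\mathbb I-{\bf A})^{-1}=[G_{n,r}(z)]$. The symbol $\oint$ refers to a large circle unless another one is indicated. The first lemma is the algebraic part of Favard's theorem for banded matrices (compare \cite{Ka,F}).

\begin{lemma}\label{algebra}
For every entire function $g$,
\begin{equation}\label{circle}
g({\bf A})_{n,r}=\sum_{i<k}\sum_{j<m}\frac1{2\pi i}\oint g(z)\,Q_{n,i}(z)\,q_{j,r}(z)\,G_{i,j}(z)\,dz .
\end{equation}
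Consequently $G_{n,r}-\sum_{i,j}Q_{n,i}\,q_{j,r}\,G_{i,j}$ is a polynomial.
\end{lemma}

\begin{proof}
The two sequences of rows ${\bf e}_n^\top$ and $\sum_i{\bf e}_i^\top Q_{n,i}({\bf A})$ satisfy ${\bf y}_n{\bf A}=\sum_r a_{n,r}{\bf y}_r$ and agree for $n<k$. Since $a_{n,n+k}\neq0$, they agree for all $n$. In the same way ${\bf e}_r=\sum_j q_{j,r}({\bf A}){\bf e}_j$. Hence $g({\bf A})_{n,r}=\sum_{i,j}\big((Q_{n,i}\,g\,q_{j,r})({\bf A})\big)_{i,j}$, and Cauchy's formula gives (\ref{circle}). Taking $g=z^l$, $l\in\mathbb Z_+$, we see that the Laurent series at infinity of the difference in the statement has no negative powers.
\end{proof}

\subsection{On the algebraic equation}

\begin{lemma}\label{tip}
If $\Re z\ge-\gamma$ and $z\ne-\gamma$, then $|\omega_k(z)|>\omega_*>|\omega_{k+1}(z)|$. For $z=-\gamma+\tau^2$ with $\tau$ small and $\Re\tau>0$, we have $\omega_k=\xi(\tau)$ and $\omega_{k+1}=\xi(-\tau)$, where $\xi$ is holomorphic at $0$, $\xi(0)=\omega_*$ and $\xi'(0)>0$. The other roots stay away from the circle $|\omega|=\omega_*$. Finally, for small $\delta>0$,
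\[
\{z:\Re z\ge-\gamma-\delta\}\setminus[-\gamma-\delta,-\gamma]\subset\Omega .
\]
\end{lemma}

\begin{proof}
On $|\omega|=\omega_*$ we have $\Re b(\omega)\le-\gamma$, and by (\ref{limits}) equality holds only at $\omega_*$. So no root meets this circle while $z$ moves in the connected set $\{\Re z\ge-\gamma\}\setminus\{-\gamma\}$. For large $z$ there are $k$ roots outside it and $m$ inside, which proves the first claim.

At $z=-\gamma$ the only root on the circle is $\omega_*$, and $b'(\omega_*)=0<b''(\omega_*)$. It therefore splits into two roots $\xi(\pm\tau)$, where $\xi$ has real Taylor coefficients and $\xi'(0)>0$. For $\tau>0$ one of them is outside the circle and the other is inside, so they occupy the positions $k$ and $k+1$. The function $\log|\xi(\tau)/\xi(-\tau)|$ vanishes on the imaginary axis and has a positive derivative in the real direction at $0$. Hence it has the sign of $\Re\tau$ near $0$, and $\Sigma_0$ coincides with $(-\infty,-\gamma]$ near $-\gamma$. The last claim follows because $\Sigma_0$ is compact.
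\end{proof}

\subsection{Perturbation determinants}

Let ${\bf B}=[b_{r-n}]_{(n,r)\in\mathbb Z_+^2}$ be the limit Toeplitz matrix and ${\bf V}={\bf A}-{\bf B}$. Let $h_n$ be the complete homogeneous symmetric polynomial of degree $n$. For $\xi\in(\mathbb C\setminus\{0\})^M$ define the matrix ${\bf R}(\xi)$ by
\begin{equation}\label{free}
R_{n,r}(\xi)=\frac{(-1)^{k+1}}{b_k\,\xi_1\cdots\xi_k}\sum_{l=0}^{\min(n,r)}h_{n-l}(\xi_{k+1},\ldots,\xi_M)\,h_{r-l}(\xi_1^{-1},\ldots,\xi_k^{-1}).
\end{equation}
When $\xi=(\omega_1(z),\ldots,\omega_M(z))$ we write $z$ in place of $\xi$. The entries $R_{n,r}(z)$ are symmetric in each of the two groups of roots, so they are holomorphic in $\Omega$. The factorization
\[
z-b(\omega)=(-1)^{k+1}b_k\,\omega_1\cdots\omega_k\prod_{i\le k}\Big(1-\frac{\omega}{\omega_i}\Big)\prod_{j>k}\Big(1-\frac{\omega_j}{\omega}\Big)
\]
writes $z\mathbb I-{\bf B}$ as an upper triangular Toeplitz matrix times a lower triangular one. Inverting the factors, we get ${\bf R}(z)=(z\mathbb I-{\bf B})^{-1}$ for large $|z|$.

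For a banded matrix ${\bf W}$ we introduce the series of principal minors
\[
D_{\bf W}(\xi)=1+\sum_{N=0}^\infty\Delta_N(\xi),\qquad
\Delta_N(\xi)=\sum_{S\subset\mathbb Z_+,\ \max S=N}(-1)^{|S|}\det\big[({\bf W}{\bf R}(\xi))_{n,r}\big]_{n,r\in S}.
\]

\begin{lemma}\label{minors}
Let ${\bf W}$ be banded with $|W_{n,r}|\le Ce^{-cn^\beta}$, where $0<\beta\le1$, and put $\delta_N=\frac c2(1+N)^{\beta-1}$. If $\xi$ lies in a fixed compact subset of $(\mathbb C\setminus\{0\})^M$ and
\begin{equation}\label{almost}
|\xi_j|\le e^{\delta_N}|\xi_i|\qquad\text{for all } i\le k<j,
\end{equation}
then $|\Delta_N(\xi)|\le Ce^{-cN^\beta/3}$. The constant depends on ${\bf W}$ only through its bandwidth and the assumed bound.
\end{lemma}

\begin{proof}
Put $\varrho=\min_{i\le k}|\xi_i|$. In $p$ variables $h_n$ has at most $(1+n)^{p-1}$ monomials, so
\[
|R_{n,r}(\xi)|\le C(1+n)^m(1+r)^{k-1}e^{\delta_Nn}\varrho^{\,n-r}.
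\]
Multiply row $n$ of ${\bf W}{\bf R}$ by $\varrho^{-n}(1+n)^{k-1}$, and divide column $n$ by the same number. The principal minors do not change. For $n\le N$ we have $\delta_Nn\le cn^\beta/2$, so the new entries in row $n$ are bounded by $\alpha_n=C(1+n)^{M-1}e^{-cn^\beta/2}$. Hadamard's inequality gives
\[
|\Delta_N(\xi)|\le\alpha_N\sum_{p\ge1}\frac{p^{p/2}}{(p-1)!}\Big(\sum_{n\ge0}\alpha_n\Big)^{p-1}\le C\alpha_N . \qedhere
\]
\end{proof}

In the rest of this subsection we assume only that (\ref{speed}) holds for some $\beta\in(0,1]$. The ordered roots always satisfy (\ref{almost}). Thus $D_{\bf W}(z)$ is holomorphic in $\Omega$ and bounded on its bounded subsets. It has continuous one-sided boundary values on $\Sigma$, except at finitely many points. For large $|z|$ it is the Fredholm determinant $\det(\mathbb I-{\bf W}{\bf R}(z))$ of a trace class perturbation, and it tends to $1$ at infinity. We put $D=D_{\bf V}$.

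If ${\bf F}$ has finitely many nonzero entries, then $\mathbb I-({\bf V}+{\bf F}){\bf R}=(\mathbb I-{\bf F}{\bf G})(\mathbb I-{\bf V}{\bf R})$ for large $|z|$. Therefore
\begin{equation}\label{multiplicative}
D_{{\bf V}+{\bf F}}=D\cdot\det(\mathbb I-{\bf F}{\bf G}),
\end{equation}
where the last factor is a polynomial in finitely many entries of ${\bf G}$. The choice ${\bf F}={\bf e}_r{\bf e}_n^\top$ gives
\begin{equation}\label{ratio}
G_{n,r}=1-\frac{D_{{\bf V}+{\bf e}_r{\bf e}_n^\top}}{D}.
\end{equation}
This continues $G_{n,r}$ meromorphically to $\Omega$, and (\ref{multiplicative}) remains valid there. Let ${\bf V}_N$ be the matrix obtained from ${\bf V}$ by replacing its first $N$ rows with zeros. By Lemma \ref{minors}, uniformly on bounded subsets of $\Omega$,
\begin{equation}\label{tails}
D_{{\bf V}_N}\to1,\qquad D_{{\bf V}_N+{\bf e}_r{\bf e}_n^\top}\to1-R_{n,r}\qquad\text{as } N\to\infty .
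\end{equation}

\subsection{The determinant near $\Sigma$}

\begin{proposition}\label{lower}
Assume {\rm(H)}. The set $E$ of points $y\in\overline\Omega$ with $\liminf_{z\to y}|D(z)|=0$ is finite. There is an integer $L$ such that, with $\Pi(z)=\prod_{y\in E}(z-y)^L$, the function $\Pi/D$ is bounded on bounded subsets of $\Omega$.
\end{proposition}

\begin{proof}
The zeros of $D$ in $\Omega$ are isolated, $D\to1$ at infinity, and $\Sigma$ is compact. So it suffices to prove that for each $x_0\in\Sigma$ there is an $L$ with
\begin{equation}\label{local}
|D(z)|\ge c'|z-x_0|^{L}\qquad\text{for } z\in\Omega \text{ near } x_0 .
\end{equation}
Choose $\nu\in\mathbb N$ so that the roots of (\ref{equation}) at $z=x_0+\tau^\nu$ are holomorphic functions $\xi_1(\tau),\ldots,\xi_M(\tau)$ near $\tau=0$.

\emph{Exponential convergence.} Here $\delta_N=c/2$. For each labeling of the roots such that $|\xi_j(0)|\le|\xi_i(0)|$ for $i\le k<j$, Lemma \ref{minors} shows that $D_{\bf V}(\xi(\tau))$ is holomorphic in a disk around $0$. In a neighborhood of any $z\in\Omega$ close to $x_0$, the function $D$ coincides with one of these finitely many functions. That function is not identically zero, since $\Omega$ is connected and $D\not\equiv0$. This gives (\ref{local}).

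\emph{Fixed batches in the limit.} Here $\beta=M/(M+2)$. Multiple roots satisfy $\omega^M=m\mu/(k\lambda)$. They are double, and they occur only at the tips of the star. So we take $\nu=2$ at the tips and $\nu=1$ elsewhere. Then $\Omega$ is covered near $x_0$ by the images of finitely many small sectors $S$ of the $\tau$-plane, with vertex $0$ and opening at least $2\pi/M$. On each sector we can label the roots so that $|\xi_j|<|\xi_i|$ for $i\le k<j$.

Condition (\ref{almost}) then holds at all points within distance $c'\delta_N$ of $S$. By Lemma \ref{minors} and Cauchy's estimates, $D$ is a $C^\infty$ function of $\tau$ on $\overline S$, and for $l\ge1$
\begin{equation}\label{gevrey}
\frac1{l!}\Big|\frac{d^lD}{d\tau^l}\Big|\le C\sum_{N\ge0}(c'\delta_N)^{-l}e^{-cN^\beta/3}\le C^{l+1}\,l^{\,l(1-\beta)/\beta}=C^{l+1}\,l^{\,2l/M}.
\end{equation}
Suppose that $D$ and all these derivatives vanish at $\tau=0$. Taylor's formula along the radii gives
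\[
|D|\le C\inf_{l\ge1}\big(C|\tau|\,l^{2/M}\big)^l\le C\exp\big(-c'|\tau|^{-M/2}\big),\qquad\tau\in S .
\]
After a rotation, $u=\tau^{-M/2}$ maps a part of $S$ onto a half-plane $\Re u>u_0$. There $D$ is holomorphic and bounded by $Ce^{-c'|u|}$. The logarithmic integral of this bounded function along a vertical line diverges, so it vanishes identically. This is a contradiction. Hence $D=a\tau^l+\mathcal O(\tau^{l+1})$ in $S$ for some $l$ and some $a\ne0$, and (\ref{local}) follows.
\end{proof}

\begin{remark}\label{smooth}
Put $z=-\gamma+\tau^2$. By Lemma \ref{tip}, each $\Delta_N$ is holomorphic in $\tau$ in a fixed disk around $0$, since the roots other than $\xi(\pm\tau)$ enter only through symmetric functions that are holomorphic in $z$. Also (\ref{almost}) holds there when $\Re\tau\ge-c'\delta_N$. As in (\ref{gevrey}), every $D_{\bf W}$ is $C^\infty$ on a closed half-disk $\Re\tau\ge0$. Under (H), the function $D$ vanishes at $\tau=0$ to a finite order $l_0\ge0$. So (\ref{ratio}) gives, for every $N$,
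\begin{equation}\label{puiseux}
G_{n,r}(-\gamma+\tau^2)=\sum_{l=-l_0}^{N-1}g_l\,\tau^l+\mathcal O(\tau^N),\qquad \tau\to0,\quad\Re\tau\ge0 .
\end{equation}
\end{remark}

\subsection{An algebra of power series at the center of the star}\label{center}

This subsection is used only for Theorem \ref{sharp}. Let $b(\omega)=\lambda\omega+\mu\omega^{-m}-\lambda-\mu$ with $m$ even, so that $M=m+1$ is odd, and fix $0<\beta<M/(M+2)$. Put $\varrho=(\mu/\lambda)^{1/M}$, $\varepsilon=e^{2\pi i/M}$ and
\begin{equation}\label{coordinate}
z=-\lambda-\mu-M\lambda\varrho\,\tau .
\end{equation}
For $\tau>0$ the point $z$ lies on the bisector of two consecutive arms of $\Sigma$. Near $\tau=0$ the roots of (\ref{equation}) are holomorphic functions $\xi_0,\ldots,\xi_m$ with $\xi_j(0)=-\varrho\varepsilon^j$ and $\xi_j'(0)=-\varrho$. Their quotients are
\[
w_j=\frac{\xi_j}{\xi_0}=\varepsilon^j\exp\big(-p_j\tau+\mathcal O(\tau^2)\big),\qquad p_j=1-\varepsilon^{-j}.
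\]
Thus $w_0=1$, and $\arg p_j=\pi/2-\pi j/M$ for $1\le j\le m$. In particular $|w_j|<1$ for $j\ge1$ and small $\tau>0$.

Choose $\kappa$ with $\beta/(1-\beta)<\kappa<M/2$, and then $\theta\in(\pi/M,\pi/2)$ with $\kappa\theta<\pi/2$. Fix $r_0$ so small that the following hold in a neighborhood of the disk of radius $r_0$.
\begin{enumerate}
\item[(a)] $\log|w_1(x)|\ge c'|x|$ for $\theta\le\arg x\le\pi$, and $\log|w_m(x)|\ge c'|x|$ for $-\pi\le\arg x\le-\theta$.
\item[(b)] For distinct $i,j\ge1$, the pair $(\log|w_i|,\log|w_j|)$ is a system of smooth real coordinates. This is possible because $p_i/p_j\notin\mathbb R$.
\item[(c)] Each $w_j$, $j\ge1$, is univalent. Hence there is a bounded holomorphic function $H_j$ of two variables such that, whenever $|w_j(\tau)|<|w_j(x)|$,
\begin{equation}\label{kernel}
\frac1{x-\tau}=H_j(x,\tau)+\frac{w_j'(x)}{w_j(x)-w_j(\tau)}
=H_j(x,\tau)+\sum_{n\ge0}\frac{w_j'(x)}{w_j(x)^{n+1}}\,w_j(\tau)^n .
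\end{equation}
\end{enumerate}

Given $0<\eta\le1$, put $\varpi(n)=\exp(\eta n^\beta)$. This weight is increasing and submultiplicative. Let $\mathcal B$ be the set of linear functionals $\Lambda$ on the formal power series $\mathbb C[[\tau]]$ that depend on finitely many coefficients and satisfy $|\Lambda(w_j^n)|\le\varpi(n)$ for $1\le j\le m$ and $n\ge0$. We define
\[
\|f\|=\sup_{\Lambda\in\mathcal B}|\Lambda f|,\qquad X=\{f\in\mathbb C[[\tau]]:\|f\|<\infty\}.
\]
Each Taylor coefficient of $w_j^n$ grows at most polynomially in $n$. So each coefficient functional is a multiple of an element of $\mathcal B$, and $X$ is a Banach space. For the same reason, the series $\sum_{j,n}f_{j,n}w_j^n$ with $\sum\varpi(n)|f_{j,n}|\le1$ form a compact set for coefficientwise convergence. This set is convex and balanced, and its polar is $\mathcal B$. By the bipolar theorem every $f\in X$ can be written as
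\begin{equation}\label{atoms}
f=\sum_{j=1}^m\sum_{n\ge0}f_{j,n}\,w_j^n,\qquad\sum_{j,n}\varpi(n)|f_{j,n}|\le\|f\| .
\end{equation}
From now on all constants are independent of $\eta$.

\begin{lemma}\label{germs}
There is $r_1>0$ such that, if $0<r\le r_1$ and $\eta\le r^\beta$, then every $g$ holomorphic on $|\tau|\le r$ satisfies $\|g\|\le C\max_{|\tau|=r}|g|$, with $C$ independent of $r$. In particular, the norm of a fixed holomorphic germ $g$ stays bounded as $\eta\to0$, and tends to zero if $g(0)=0$.
\end{lemma}

\begin{proof}
Take $\Lambda\in\mathcal B$. The function $u(x)=\Lambda\big((x-\tau)^{-1}\big)$ is a polynomial in $1/x$ without constant term, and $\Lambda g=\frac1{2\pi i}\oint_{|x|=r}g\,u\,dx$. Put $K=r\max_{|x|=r}|u|$. Then $|\Lambda g|\le K\max_{|\tau|=r}|g|$, and $|u(x)|\le K/|x|$ for $|x|\ge r$. We have to bound $K$.

Let $0<|x|\le r_0$ and $\theta\le|\arg x|\le\pi$. We apply $\Lambda$ to (\ref{kernel}) with $j=1$ or $j=m$. By (a) and Young's inequality,
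\begin{equation}\label{outside}
|u(x)|\le CK+C\sum_{n\ge0}e^{(rn)^\beta-c'n|x|}\le CK+\frac{C}{|x|}\exp\Big(C\Big(\frac r{|x|}\Big)^{\beta/(1-\beta)}\Big).
\end{equation}
In the remaining sector $|\arg x|\le\theta$, $|x|\le r_0$, consider $u(x)\exp(-(r/x)^\kappa)$. It tends to zero at the vertex, because $\kappa\theta<\pi/2$. It is bounded by $K/r_0$ on the circular arc. On the two sides it is bounded by $CK+C/r$, by (\ref{outside}) and $\kappa>\beta/(1-\beta)$. The maximum principle and (\ref{outside}) now give $|u|\le CK+C/r$ on the whole circle $|x|=r$. Thus $K\le CrK+C$, and $K\le2C$ when $r$ is small.
\end{proof}

\begin{lemma}\label{product}
For all sufficiently small $\eta$, we have $\|fg\|\le C\|f\|\,\|g\|$ for $f,g\in X$.
\end{lemma}

\begin{proof}
Let $w=w_i$ and $\tilde w=w_j$ with distinct $i,j\ge1$, let $1\le a\le\tilde a$, and put $N=a+\tilde a$. By (\ref{atoms}) it suffices to show that $f=w^a\tilde w^{\tilde a}$ satisfies $\|f\|\le C\varpi(N)$. Put $\delta=\eta\beta N^{\beta-1}+1/N$. The concavity of $n^\beta$ gives
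\begin{equation}\label{concave}
\varpi(n)\,e^{\delta(N-n)}\le\varpi(N)\,e^{1-n/N},\qquad n\ge0 .
\end{equation}
We use the coordinates $s=\log|w|$ and $\tilde s=\log|\tilde w|$ of (b). Fix $d>0$ so that the square $|s|,|\tilde s|\le2d$ lies in $|\tau|<r_0$. If $\delta>d$, then $N$ is bounded and Lemma \ref{germs} applies. So assume $\delta\le d$.

For $\tau$ near $0$, write Cauchy's formula for $f$ on the rectangle $s_1\le s\le s_2$, $-d\le\tilde s\le\delta$. Average it over $s_1\in[-2d,-d]$ and $s_2\in[\delta,\delta+d/a]$. On all these rectangles $|f|\le Ce^{\delta N}$. Use (\ref{kernel}) with $w$ on the side $s=s_2$, and with $\tilde w$ on the side $\tilde s=\delta$. We obtain
\[
f=\sum_{n\ge0}\alpha_nw^n+\sum_{n\ge0}\tilde\alpha_n\tilde w^n+g ,
\]
where $g$ collects the other two sides and the terms $H_i$, $H_j$. It is holomorphic and bounded by $Ce^{\delta N}$ on a fixed disk. Hence $\|g\|\le C\varpi(N)$, by Lemma \ref{germs} and (\ref{concave}) with $n=0$.

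On the side $s=s_2$ we have $|w|\ge e^\delta$ and $|f|\le Ce^{\delta a+\tilde a\tilde s}$. Integration in $\tilde s$ gives $|\alpha_n|\le Ce^{\delta(N-n)}/\tilde a$. Since $N\le2\tilde a$, (\ref{concave}) yields $\sum\varpi(n)|\alpha_n|\le C\varpi(N)$.

On the side $\tilde s=\delta$ we use the parameter $\vartheta=\arg\tilde w$, for which $|ds/d\vartheta|$ is bounded above and below. The averaging produces a piecewise linear factor $\chi(s)$ with $0\le\chi\le1$, $|\chi'|\le Ca$ and support $[-2d,\delta+d/a]$. Thus $|\tilde\alpha_n|=e^{\delta(N-n)}|\widehat\psi(n-\tilde a)|$, where $\widehat\psi(l)$ are the Fourier coefficients of the Lipschitz function $\psi(\vartheta)=\chi(s)\,w^ae^{-\delta a}$, extended by zero to the circle. On its support, $|\psi|\le e^{a(s-\delta)}$ and $|\psi'|\le Cae^{a(s-\delta)}$. Therefore $\int(a^2|\psi|^2+|\psi'|^2)\,d\vartheta\le Ca$, and
\[
\sum_{l\in\mathbb Z}|\widehat\psi(l)|\le\Big(\sum_l(a^2+l^2)|\widehat\psi(l)|^2\Big)^{1/2}\Big(\sum_l\frac1{a^2+l^2}\Big)^{1/2}\le C .
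\]
By (\ref{concave}) again, $\sum\varpi(n)|\tilde\alpha_n|\le C\varpi(N)$.
\end{proof}

\section{Proofs of Theorems \ref{multi}--\ref{explicit}}\label{proofs}

\subsection{Proof of Theorem \ref{multi}}

Take $E$, $L$ and $\Pi$ from Proposition \ref{lower}. The arcs of $\Sigma$ have finite length, since $\Sigma_0$ is compact and semialgebraic. Orient them, and put
\begin{equation}\label{density}
\rho_{i,j}(x)=\frac{(G_{i,j})_-(x)-(G_{i,j})_+(x)}{2\pi i},
\end{equation}
where a boundary value is replaced by zero if the corresponding side is not in $\Omega$. By (\ref{ratio}), the function $\Pi G_{i,j}$ is holomorphic in $\Omega$ and bounded near $\Sigma$. So $\Pi\rho_{i,j}$ is bounded, and the finite part in (\ref{sigma}) is a distribution.

If an entire function $g$ is divisible by $\Pi$, we can shrink the large circle onto $\Sigma$ and obtain $\frac1{2\pi i}\oint g\,G_{i,j}\,dz=\int_\Sigma g\,\rho_{i,j}\,dx$. For a general entire $g$, the difference between the contour integral and the finite part is therefore a linear combination of the numbers $g^{(l)}(y)$ with $y\in E$ and $l<L$. This determines the constants in (\ref{sigma}) so that
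\[
\int g\,d\sigma_{i,j}=\frac1{2\pi i}\oint g\,G_{i,j}\,dz
\]
for all entire $g$. Lemma \ref{algebra} now gives
\begin{equation}\label{calculus}
g({\bf A})_{n,r}=\sum_{i,j}\int g\,Q_{n,i}\,q_{j,r}\,d\sigma_{i,j},
\end{equation}
and $g=1$ gives (\ref{orthogonality}).

Suppose that all the $\rho_{i,j}$ vanish on an arc $J\subset\Sigma$. Shortening $J$, we may assume that it avoids $E$, that the roots are simple near it, and that it is the only part of $\Sigma_0$ in a neighborhood. If just one side of $J$ lies in $\Omega$, then $G_{0,0}$ has zero boundary values on $J$. This forces $G_{0,0}\equiv0$, which is false.

If both sides lie in $\Omega$, then no $G_{n,r}$ jumps across $J$, by Lemma \ref{algebra}. By (\ref{multiplicative}), no quotient $D_{{\bf V}+{\bf F}}/D$ jumps. By (\ref{tails}), neither $1/D$ nor $(1-R_{n,r})/D$ jumps, so $R_{n,r}$ does not jump. Now $R_{n,0}/R_{0,0}=h_n(\omega_{k+1},\ldots,\omega_M)$, and these numbers determine the $m$ smallest roots. Hence the same $m$ branches are the smallest on both sides of $J$. At a point of $J$, one of them has the same modulus as one of the other $k$ branches. The quotient of these two branches has modulus one at that point and modulus less than one off $J$. This contradicts the maximum principle. \qed

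\subsection{Proof of Theorem \ref{main}}

Formula (\ref{KM}) is (\ref{calculus}) with $g(x)=e^{xt}$.

Choose $\delta$ as in Lemma \ref{tip}, so small that no point of $E$ has real part in $[-\gamma-\delta,-\gamma)$. In $P_{n,r}(t)=\frac1{2\pi i}\oint e^{zt}G_{n,r}(z)\,dz$, move the part of the circle in $\Re z>-\gamma-\delta$ to the left. The poles that we cross give the first sum in (\ref{expansion}). The part of the new contour in $\Re z\le-\gamma-\delta$ contributes $\mathcal O(e^{-(\gamma+\delta)t})$. There remains a loop that follows both sides of $[-\gamma-\delta,-\gamma]$ and turns around $-\gamma$ on a circle of radius $1/t$.

On this loop we insert (\ref{puiseux}). By Hankel's formula, the term $\tau^l$ contributes $e^{-\gamma t}t^{-1-l/2}/\Gamma(-l/2)$, up to $\mathcal O(e^{-(\gamma+\delta)t})$. The remainder contributes $\mathcal O(e^{-\gamma t}t^{-1-N/2})$. This proves (\ref{expansion}) with $c_l=g_l/\Gamma(-l/2)$.

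We next use the drift criteria of \cite[Section 2.2]{FMM}, applied to the uniformized chain. For a sequence $f\ge0$, with each inequality required only for large $n$, they state the following:
\begin{itemize}
\item ${\bf A}f\le-c'$ implies positive recurrence;
\item ${\bf A}f\le0$ and $0<f\to0$ imply transience;
\item ${\bf A}f\le0$ and $f\to\infty$ imply recurrence;
\item ${\bf A}f\ge0$ and $f\to\infty$ with bounded increments exclude positive recurrence.
\end{itemize}
If $b'(1)<0$, the first applies to $f(n)=n$. If $b'(1)>0$, then $\omega_*<1$ and the second applies to $f(n)=\omega_*^n$. If $b'(1)=0$, then by (\ref{speed}) the last two apply to $\sqrt n$ and $n-\sqrt n$, so the process is null recurrent. In all cases $P_{n,r}(t)\to\pi_r$, and $\pi_r>0$ only in the first case.

Let $b'(1)\ne0$, so that $\gamma>0$. The terms of (\ref{expansion}) with $\Re y\ge0$ form an exponential polynomial that tends to $\pi_r$, so it is constant. All the other terms decay exponentially. This proves (1) and (3).

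Let $b'(1)=0$, so that $\gamma=0$. For $z>0$ we have $G_{n,r}(z)=\int_0^\infty e^{-zt}P_{n,r}(t)\,dt$. By null recurrence, $G_{n,r}(z)\to+\infty$ and $zG_{n,r}(z)\to0$ as $z\downarrow0$. So the first nonzero term in (\ref{puiseux}) is $g_{-1}/\tau$, with $g_{-1}>0$. The first sum in (\ref{expansion}) then tends to zero, and so it vanishes identically. Hence $\sqrt t\,P_{n,r}(t)\to g_{-1}/\sqrt\pi$, which is (2). \qed

\subsection{Proof of Theorem \ref{sharp}}

We keep the notation of Subsection \ref{center} and write $Q_n=Q_{n,0}$. We shall choose the rates so that $D$ vanishes to infinite order at the center of the star.

\emph{Step 1: the first $m$ rates.} For $n\ge m$, define holomorphic germs $\phi_j^{(n)}$ at $\tau=0$ by
\[
Q_l=\sum_{j=0}^m\phi_j^{(n)}\xi_j^{\,l},\qquad n-m\le l\le n,
\]
and put $\phi_j=\phi_j^{(m)}$. For $n<m$ we have $Q_{n+1}=(1+z/\lambda_n)Q_n$. Put $u_n=Q_n(-\lambda-\mu)/(-\varrho)^n$. Then $u_0=1$, and the choice of $\lambda_n>0$ can give $u_{n+1}/u_n$ any value in $(-1/\varrho,\infty)$. Since $m\ge2$, we can fix $\lambda_0,\ldots,\lambda_{m-1}$ so that $u_1,\ldots,u_m$ are negative with sum $-1$. As $\phi_j(0)=M^{-1}\sum_{n=0}^mu_n\varepsilon^{-jn}$, we obtain
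\begin{equation}\label{base}
\phi_0(0)=0,\qquad\Re\phi_j(0)>0\quad(1\le j\le m).
\end{equation}

\emph{Step 2: variation of constants.} For $n\ge m$ we look for $\lambda_n=\lambda/(1+v_n)$, where $v$ is a real sequence with $\|v\|:=\sum_{n\ge m}\varpi(n)|v_n|<1$. Such rates are positive and satisfy (\ref{speed}). The recurrence (\ref{recurrence}) reads
\[
Q_{n+1}-Q_n=\frac{1+v_n}{\lambda}\big((z+\mu)Q_n-\mu Q_{n-m}\big)=(1+v_n)\sum_j\phi_j^{(n)}(\xi_j-1)\xi_j^n .
\]
The germs $g_i=\xi_i^{m-1}/\prod_{j\ne i}(\xi_i-\xi_j)$ satisfy $\sum_ig_i\xi_i^l=\delta_{l,1}$ for $1-m\le l\le1$. Therefore
\[
\phi_i^{(n+1)}=\phi_i^{(n)}+v_n\,g_i\sum_j(\xi_j-1)\Big(\frac{w_j}{w_i}\Big)^n\phi_j^{(n)} .
\]
Iterating, we find that $\phi_0^{(N)}$ is the part with $n_p<N$ of the series
\begin{equation}\label{Phi}
\Phi(v)=\phi_0+\sum_{p\ge1}\ \sum_{m\le n_1<\cdots<n_p}\ \sum_{j_1,\ldots,j_p=0}^m\phi_{j_1}\prod_{l=1}^pv_{n_l}\,g_{j_{l+1}}(\xi_{j_l}-1)\,w_{j_l}^{\,n_l-n_{l-1}},
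\end{equation}
where $n_0=0$ and $j_{p+1}=0$. For small $\eta$, Lemmas \ref{germs} and \ref{product} bound the norm in $X$ of each term by $C^{p+1}\prod_l\varpi(n_l)|v_{n_l}|$. Hence, on the ball $\|v\|\le\delta$ with $\delta$ small, $\Phi(v)=\phi_0+\mathcal Lv+\mathcal N(v)$, where
\[
\mathcal Lv=\sum_{i=0}^md_i\sum_{n\ge m}v_nw_i^n,\qquad d_i=g_0(\xi_i-1)\phi_i,
\]
and $\|\mathcal N(v)-\mathcal N(v')\|\le C\delta\|v-v'\|$. Since $\xi_i(0)^M<0$, we have $\xi_i(0)\ne1$. So (\ref{base}) gives $d_0(0)=0$ and $d_i(0)\ne0$ for $i\ge1$.

Conjugation of the Taylor coefficients fixes $\xi_0$ and $\phi_0$, and it exchanges the indices $j$ and $M-j$ for $j\ge1$. Thus it is an isometry of $X$, it commutes with $\mathcal L$, and $\Phi(v)$ has real coefficients.

\emph{Step 3: solving $\Phi(v)=0$.} We claim that, for small $\eta$, each $f\in X$ with real coefficients has an associated real sequence $\mathcal Sf$ such that
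\begin{equation}\label{inverse}
\|\mathcal Sf\|\le C\|f\|,\qquad\|\mathcal L\mathcal Sf-f\|\le\tfrac14\|f\| .
\end{equation}
Write $f=\sum_{j=1}^mF_j(w_j)$ with $F_j(w)=\sum_nf_{j,n}w^n$ as in (\ref{atoms}). Fix polynomials $U_j$, divisible by $w^m$, with $U_j(\varepsilon^i)=\delta_{i,j}/d_j(0)$ for $1\le i,j\le m$. Define $\tilde v$ by $\sum_{n\ge m}\tilde v_nw^n=\sum_jU_j(w)F_j(w)$. Then $\|\tilde v\|\le C\|f\|$, and
\[
\mathcal L\tilde v-f=\sum_{i=0}^m\sum_{j=1}^m\big(d_i\,U_j(w_i)-\delta_{i,j}\big)\,F_j(w_i).
\]
Here $\|F_j(w_i)\|\le\|f\|$. Each bracket is a fixed germ that vanishes at $\tau=0$, so its norm tends to zero with $\eta$ by Lemma \ref{germs}. By Lemma \ref{product}, the sequence $\tilde v$ satisfies (\ref{inverse}) for small $\eta$. By the symmetry noted in Step 2, so does $\mathcal Sf=\Re\tilde v$.

Now put $v^{0}=0$ and $v^{l+1}=v^l-\mathcal S\Phi(v^l)$. Fix $\delta<1$, independent of $\eta$, so small that
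\[
\|\Phi(v^{l+1})\|\le\big(\tfrac14+C\delta\big)\|\Phi(v^l)\|\le\tfrac12\|\Phi(v^l)\|
\]
as long as the iterates stay in the ball of radius $\delta$. Their norms are then at most $2C\|\phi_0\|$. Since $\phi_0(0)=0$, Lemma \ref{germs} lets us fix $\eta$ so that $2C\|\phi_0\|\le\delta$. The iterates therefore stay in the ball and converge to a real sequence $v$ with $\Phi(v)=0$ in $\mathbb C[[\tau]]$. This $v$ defines our queue.

\emph{Step 4: the determinant is flat.} On a small interval $0\le\tau\le\tau_0$ we have $|w_j|\le1$. By Cauchy's estimates on disks of radius $c'/n_p$, the $l$th derivative of a term of (\ref{Phi}) is bounded there by $C_l\,C^pn_p^{\,l}\,|v_{n_1}\cdots v_{n_p}|$. These bounds are summable over $p$ and $n_1<\cdots<n_p$. So (\ref{Phi}) defines a $C^\infty$ function $\Phi(v)(\tau)$ on this interval, and its Taylor series at $0$ is zero.

Let ${\bf A}'$ be the generator obtained by putting $v_n=0$ for $n\ge N$. Denote its arrival rates, polynomials and determinant by $\lambda_n'$, $Q_n'$ and $D'$. For the leading $n\times n$ blocks, expansion of the Hessenberg determinants gives
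\[
\det(z\mathbb I-{\bf A}'_n)=\lambda'_0\cdots\lambda'_{n-1}Q'_n(z),\qquad
\det(z\mathbb I-{\bf B}_n)=\lambda^nh_n(\omega_1,\ldots,\omega_M).
\]
For large $|z|$ their quotient tends to $D'(z)$. Indeed, ${\bf A}'-{\bf B}$ has finitely many nonzero entries, and $(z\mathbb I-{\bf B}_n)^{-1}\to{\bf R}(z)$ entrywise. Both sequences eventually satisfy a recurrence with constant coefficients whose dominant root $\lambda\omega_1$ is simple in $\Omega$. After division by $(\lambda\omega_1)^n$ they therefore converge locally uniformly in $\Omega$, the second one to $\prod_{j>1}(1-\omega_j/\omega_1)^{-1}$. By analytic continuation, the quotient of the limits is $D'$ throughout $\Omega$. For small $\tau>0$ we have $\omega_1=\xi_0$, so
\[
D'(z)=\phi_0^{(N)}(\tau)\prod_{n<N}\frac{\lambda_n}{\lambda}\prod_{j=1}^m\big(1-w_j(\tau)\big).
\]
As $N\to\infty$, the left side tends to $D(z)$ by Lemma \ref{minors}, the first product converges, and $\phi_0^{(N)}(\tau)\to\Phi(v)(\tau)$. We conclude that
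\begin{equation}\label{flat}
D(z)=\mathcal O(\tau^l)\quad\text{as }\tau\downarrow0,\qquad\text{for every } l .
\end{equation}

\emph{Step 5: conclusion.} Suppose that (\ref{KM}) holds with distributions supported on $\Sigma\cup E'$, where $E'$ is finite. Take $n=0$ and $r=j<m$, and differentiate at $t=0$. We get $\int x^l\,d\sigma_{0,j}=({\bf A}^l)_{0,j}$ for all $l$. So $G_{0,j}(z)=\int(z-x)^{-1}d\sigma_{0,j}(x)$ for large $|z|$, and hence in the connected set $\Omega\setminus E'$.

A distribution with compact support has finite order. Thus $|G_{0,j}(z)|$ is bounded near $\Sigma$ by a negative power of the distance from $z$ to $\Sigma\cup E'$. For small $\tau>0$ in (\ref{coordinate}), this distance is comparable to $\tau$. By Lemma \ref{algebra}, every entry of ${\bf G}$ then grows at most like a power of $1/\tau$.

By (\ref{tails}) we can fix $N$ so that $|D_{{\bf V}_N}|\ge1/2$ near the center. Applying (\ref{multiplicative}) with ${\bf F}={\bf V}_N-{\bf V}$, we see that $1/D$ also grows at most like a power of $1/\tau$. This contradicts (\ref{flat}). \qed

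\subsection{Proof of Theorem \ref{explicit}}

Put $s=1+z/\lambda$. Equation (\ref{equation}) becomes $\lambda(\omega-s)=\mu(1-\omega^{-m})$. We first show that
\begin{equation}\label{weyl}
G_{0,j}(z)=\frac{s^{m-1-j}-\omega^{-j-1}(z)}{\lambda\,(s^m-1)},\qquad 0\le j<m .
\end{equation}
Let $y_j$ be the right side for $-1\le j<m$, so that $y_{-1}=1/\lambda$. For $r\ge m$ put $y_r=y_{m-1}\omega^{m-1-r}$. If $0\le r<m$, then
\[
(z+\lambda)y_r-\lambda y_{r-1}=\frac{\omega^{-r-1}(\omega-s)}{s^m-1}=\mu\,y_{m-1}\,\omega^{-r-1}=\mu\,y_{r+m}.
\]
If $r\ge m$, then $(z+\lambda+\mu)y_r=\lambda y_{r-1}+\mu y_{r+m}$ by (\ref{equation}). These identities say that the row ${\bf y}=(y_0,y_1,\ldots)$ satisfies ${\bf y}(z\mathbb I-{\bf A})={\bf e}_0^\top$. Since ${\bf y}\in\ell^2$ for large $|z|$, (\ref{weyl}) follows.

The only possible poles of (\ref{weyl}) in $\Omega$ are the points $x_\zeta$. They are at most simple, with residues $\frac\zeta m(\zeta^{-j-1}-\omega^{-j-1}(x_\zeta))$. If no $x_\zeta$ lies on $\Sigma$, then $G_{0,j}$ is bounded near $\Sigma$, and we can shrink the circle in (\ref{circle}). To obtain (\ref{measures}) it remains to prove that, for $x_\zeta\in\Omega$,
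\begin{equation}\label{threshold}
\omega(x_\zeta)\ne\zeta\quad\Longleftrightarrow\quad\lambda/\mu<\theta_\zeta .
\end{equation}

At $z=x_\zeta$ one root of (\ref{equation}) is $\zeta$. The others are $\zeta/y$, where $T(y):=y+\cdots+y^m=\zeta\lambda/\mu$. So $\omega(x_\zeta)\neq\zeta$ exactly when $T$ takes the value $\zeta\lambda/\mu$ in the open unit disk. On the unit circle,
\[
T(e^{2i\vartheta})=e^{i(m+1)\vartheta}\,\frac{\sin m\vartheta}{\sin\vartheta},\qquad0\le\vartheta\le\pi .
\]
Every crossing of this curve with the ray $\{u\zeta:u>0\}$ is counterclockwise. By the argument principle, a point $u\zeta$ off the curve is a value of $T$ in the disk exactly when $u$ is smaller than the outermost crossing. If $u=\lambda/\mu$ is itself a crossing, then two roots have modulus one, and $x_\zeta\in\Omega$ forces a larger root. Since $T$ is an open map, this crossing is not the outermost one, so the same criterion holds.

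For $\alpha=0$ the outermost crossing is $u=m$. For $0<\alpha\le\pi$ the crossings occur among the points $\vartheta=(\alpha+l\pi)/(m+1)\in(0,\pi)$, $l\in\mathbb Z_+$, where
\[
u=\frac{\sin(\alpha-\vartheta)}{\sin\vartheta}=\sin\alpha\cot\vartheta-\cos\alpha .
\]
This is largest for $l=0$, where it equals $\theta_\zeta$. The case $\alpha<0$ follows by conjugation. This proves (\ref{threshold}), and shows that $\theta_\zeta\le m$.

We finally prove (\ref{rate}). By Lemma \ref{tip} and (\ref{weyl}), the point $-\gamma$ is a branch point of $G_{0,0}$. If $\lambda\ge m\mu$, then $G_{0,0}$ has no poles in $\Omega$, by (\ref{threshold}). If $\lambda<m\mu$, then $\omega_*>1$. In that case every $x_\zeta$ with $\Re x_\zeta>-\gamma$ is a pole, because $|\omega(x_\zeta)|>\omega_*$. The largest real part of a point $x_\zeta\neq0$ is $-\lambda(1-\cos(2\pi/m))$.

The first sum in (\ref{expansion}) comes only from the poles of $G_{0,0}$, so the left side of (\ref{rate}) is at most the right side. Conversely, if $P_{0,0}(t)-\pi_0=\mathcal O(e^{-at})$, then its Laplace transform $G_{0,0}(z)-\pi_0/z$ is holomorphic in $\Re z>-a$. The singularities just found give the reverse inequality. \qed

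\end{document}
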